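\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{A Fourth-Moment Proof of the Graphon Limit\\ of Feature Heterophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Ma, Mateos and Ruiz that the feature heterophily of filtered white noise on a graphon random graph converges almost surely to an integral of the degree function. The rescaled Laplacian is an average of difference operators, one per node, so the heterophily is an exact average over tuples of nodes. The theorem follows by (i) computing the mean of one term and (ii) counting repeated nodes in a fourth moment. The proof uses no eigenvalues, degree estimates or exponential concentration inequalities, and quotes no law of large numbers. It also removes the Lipschitz assumption on the graphon and the growth assumption on the feature dimension.
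\end{abstract}

\section{Introduction}

Synthetic data for graph learning are more useful when one can prescribe how much the features of adjacent nodes differ. Wang, Ma, Mateos and Ruiz \cite{wang} obtain such data by sampling a graph from a graphon and passing white noise through a polynomial filter $f$ of its Laplacian. Their main result \cite[Theorem~2]{wang} is that the resulting \emph{feature heterophily} tends almost surely to $\int_0^1\delta f(\delta)^2$, where $\delta$ is the degree function. They assume that the graphon is Lipschitz and that the numbers of nodes and features are polynomially related.

Their proof makes three successive approximations. The heterophily is replaced by a trace, using the Hanson--Wright inequality in two dimension regimes. The trace is replaced by moments of the degrees, by bounding words in the degree and adjacency matrices. These are replaced by moments of $\delta$, using Hoeffding's inequality twice, a grid argument and the strong law. Known results can take over some of these steps. Vizuete, Garin and Frasca \cite[Proposition~2]{vizuete} compare the Laplacian spectrum with $\delta$ through the Wielandt--Hoffman theorem and sampling bounds for piecewise Lipschitz graphons. Degree moments are also star densities, whose convergence Lov\'asz and Szegedy \cite[Corollary~2.6]{ls} derive from Azuma's inequality. Written out in full, these routes still need separate error estimates for the noise, the spectrum and the degrees.

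Our contribution is to replace the three approximations by one identity and one estimate. The identity writes the heterophily in terms of averages over tuples of nodes. Every tuple without repetitions has exactly the limiting mean, because cross terms between different noise vectors have mean zero. The estimate is a fourth-moment count, which treats the graph and the noise together. It applies to every measurable graphon and every feature dimension.

The counting technique is classical. It is Cantelli's fourth-moment proof of the strong law, applied to an average of the kind studied in the theory of generalized $U$-statistics \cite{jn} and exchangeable arrays \cite{ew}. The corresponding mean and variance calculations for subgraph densities are in \cite[Lemma~2.4]{ls}. Spectral moments of graph signals were written as local averages, for bounded-degree graphs, in \cite{roddenberry}, and an unfiltered Dirichlet energy on a kernel graph is treated as a $V$-statistic in \cite{daniusis}. What we add is the representation \eqref{eq:average}, which lets this technique prove the whole theorem at once. No result from these papers is used below.

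\section{Preliminaries}

\subsection{Graphs and graph signals}

Let $G_n$ be a simple undirected graph on $[n]=\{1,\dots,n\}$, with adjacency matrix $A$ and diagonal degree matrix $D$. A graph signal is a matrix $Y\in\mathbb{R}^{n\times d}$, whose row $Y_i$ holds the features of node $i$. The rescaled Laplacian $\cL_n=(D-A)/n$ acts by
\begin{equation}\label{eq:laplacian}
(\cL_nY)_i=\frac1n\sum_{j=1}^nA_{ij}(Y_i-Y_j).
\end{equation}
We write $|\cdot|$ for the Euclidean norm, and $\|Z\|_4=(\E Z^4)^{1/4}$ for a real random variable $Z$.

\begin{definition}[Stationary graph signals \cite{marques,wang}]
Let $X_0\in\mathbb{R}^{n\times d}$ be independent of $G_n$, with independent rows $x_1,\dots,x_n\sim\mathcal N(0,I_d/d)$. The signal generated by a real polynomial $f$ is $X=f(\cL_n)X_0$.
\end{definition}

\subsection{Graphons}

Fix a graphon, that is, a symmetric measurable $W:[0,1]^2\to[0,1]$, and put $\delta(u)=\int_0^1W(u,v)\,dv$. To sample $G_n\sim\mathcal G_W(n)$, give the nodes independent uniform labels $u_1,\dots,u_n\in[0,1]$. Given the labels, join each pair $i<j$ independently with probability $W(u_i,u_j)$.

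We use two immediate properties of this construction. First, the subgraphs induced on two disjoint node sets are independent, since they use different labels and different coin flips. Second, if $i,j_1,\dots,j_m$ are distinct, conditioning on the labels and then integrating over $u_{j_1},\dots,u_{j_m}$ gives
\begin{equation}\label{eq:star}
\E[A_{ij_1}\cdots A_{ij_m}]=\E\prod_{s=1}^mW(u_i,u_{j_s})=\int_0^1\delta(u)^m\,du=:c_m\in[0,1].
\end{equation}

\subsection{Feature heterophily}

\begin{definition}[Feature heterophily, as in \cite{wang}]
The feature heterophily of $X$ on $G_n$ is $h_{G_n}=\frac1n\Tr(\cL_nXX^\top)$.
\end{definition}

Write $P(t)=tf(t)^2=\sum_mb_mt^m$. Since $\cL_n$ is symmetric and the trace is cyclic,
\begin{equation}\label{eq:linear}
h_{G_n}=\frac1n\Tr\big(X_0^\top P(\cL_n)X_0\big)=\sum_mb_mS_{n,m},
\qquad
S_{n,m}:=\frac1n\sum_{i=1}^n\big\langle x_i,(\cL_n^mX_0)_i\big\rangle .
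\end{equation}

\section{Theoretical Results}

By \eqref{eq:linear}, it is enough to show that $S_{n,m}\to c_m$ for each $m$. We first rewrite $S_{n,m}$ exactly, and then let $n$ grow.

\medskip
\noindent\textbf{Heterophily as a local average for fixed $n$.}
For each node $j$, define a linear operator $\nabla_j$ on signals by
\[
(\nabla_jY)_i=A_{ij}(Y_i-Y_j).
\]
Equation \eqref{eq:laplacian} says that $\cL_n=\frac1n\sum_j\nabla_j$. Taking the $m$th power, we obtain
\begin{equation}\label{eq:average}
S_{n,m}=\frac1{n^{m+1}}\sum_{\tau\in[n]^{m+1}}F_\tau,
\qquad
F_{(i,j_1,\dots,j_m)}:=\big\langle x_i,(\nabla_{j_1}\cdots\nabla_{j_m}X_0)_i\big\rangle .
\end{equation}

\begin{proposition}[Local terms]\label{prop:local}
Let $m\ge0$ and $\tau\in[n]^{m+1}$.
\begin{enumerate}
\item[(a)] $F_\tau$ depends only on the noise vectors at the nodes of $\tau$ and the edges between these nodes.
\item[(b)] If the nodes of $\tau$ are distinct, then $\E F_\tau=c_m$.
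\item[(c)] $\|F_\tau-c_m\|_4\le5\cdot2^m$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:local}.
\end{proof}

The case $m=2$ shows the mechanism:
\[
F_{(i,j,k)}=A_{ij}A_{ik}\langle x_i,x_i-x_k\rangle-A_{ij}A_{jk}\langle x_i,x_j-x_k\rangle .
\]
For distinct $i,j,k$, only $A_{ij}A_{ik}|x_i|^2$ contributes to the mean. This term is the counterpart of the word $D^m$ in the trace expansion of \cite{wang}. The other terms have mean exactly zero, so we do not have to show that they are small.

\medskip
\noindent\textbf{Heterophily convergence as $n\to\infty$.}
The following statement contains \cite[Theorem~2]{wang}. It allows any joint distribution of the samples for different $n$; for instance, they may be nested or independent.

\begin{theorem}[Almost-sure convergence of feature heterophily]\label{thm:main}
Let $W$ be any graphon, $f$ any real polynomial, and $d=d(n)$ any sequence of positive integers. For $G_n\sim\mathcal G_W(n)$,
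\[
h_{G_n}\xrightarrow[n\to\infty]{\mathrm{a.s.}}h_W:=\int_0^1\delta(u)\,f\big(\delta(u)\big)^2\,du .
\]
Moreover, $\|h_{G_n}-h_W\|_4\le C_f/\sqrt n$ for all $n$, where $C_f$ depends only on $f$.
\end{theorem}

\begin{proof}
The one estimate we need is the following, proved in Section~\ref{app:fourth}.

\begin{lemma}\label{lem:fourth}
For all $m\ge0$ and $n,d\ge1$, we have $\|S_{n,m}-c_m\|_4\le20(m+1)2^m/\sqrt n$.
\end{lemma}

Since $h_W=\sum_mb_mc_m$, equation \eqref{eq:linear} and the triangle inequality give the stated bound with $C_f=20\sum_m(m+1)2^m|b_m|$. Hence
\[
\E\sum_{n\ge1}(h_{G_n}-h_W)^4\le C_f^4\sum_{n\ge1}n^{-2}<\infty .
\]
The series on the left is therefore finite almost surely, and so its terms tend to zero.
\end{proof}

The spectral law \cite[Lemma~3.1]{wang}, which was an input to the original proof, is now a by-product. Indeed, $\E[S_{n,m}\mid G_n]=\frac1n\Tr\cL_n^m$, and conditional expectation does not increase $\|\cdot\|_4$. Thus $\frac1n\Tr\cL_n^m-c_m$ obeys the bound of Lemma~\ref{lem:fourth} and tends to zero almost surely. The other input, the Gaussian tail bound \cite[Proposition~3.1]{wang}, is bypassed and not reproved here.

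As noted in \cite{wang}, polynomial approximation extends the convergence to continuous $f:[0,2]\to\mathbb{R}$. The spectrum of $\cL_n$ lies in $[0,2]$ by Gershgorin's theorem. Let $Q$ be a polynomial within $\varepsilon$ of $tf(t)^2$ on that interval. Then
\[
\Big|h_{G_n}-\frac1n\Tr\big(X_0^\top Q(\cL_n)X_0\big)\Big|\le\varepsilon S_{n,0},
\qquad
\Big|h_W-\int_0^1Q(\delta(u))\,du\Big|\le\varepsilon .
\]
Summing fourth moments as above shows that, almost surely, $S_{n,m}\to c_m$ for all $m\ge0$. Since $c_0=1$, on this event $\limsup_n|h_{G_n}-h_W|\le2\varepsilon$ for every $\varepsilon>0$.

Two examples illustrate the rate and the wider scope of the theorem.

\begin{example}[ER graphon]
For $W\equiv p$, the limit is $pf(p)^2$. If $p=1$ and $d=1$, then $\cL_n$ is an orthogonal projection of rank $n-1$, and $h_{G_n}$ is distributed as $f(1)^2\chi^2_{n-1}/n$. Hence $\E(h_{G_n}-h_W)^2=f(1)^4(2n-1)/n^2$, so the order $n^{-1/2}$ in Theorem~\ref{thm:main} cannot be improved in general.
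\end{example}

\begin{example}[SBM graphon]
Take blocks of measures $\alpha_1,\dots,\alpha_r$ and edge probabilities $p_{ab}$, and put $\delta_a=\sum_b\alpha_bp_{ab}$. The limit is $\sum_a\alpha_a\delta_af(\delta_a)^2$. This formula appears in \cite{wang}, although a nonconstant step graphon is not Lipschitz. Theorem~\ref{thm:main} covers it directly.
\end{example}

\begin{thebibliography}{9}

\bibitem{wang}
H.~Wang, R.~Ma, G.~Mateos, and L.~Ruiz,
``A generative model for controllable feature heterophily in graphs,''
arXiv:2509.23230, 2025.

\bibitem{vizuete}
R.~Vizuete, F.~Garin, and P.~Frasca,
``The Laplacian spectrum of large graphs sampled from graphons,''
arXiv:2004.09177, 2020.

\bibitem{ls}
L.~Lov\'asz and B.~Szegedy,
``Limits of dense graph sequences,''
\emph{J. Combin. Theory Ser. B}, vol.~96, 2006; arXiv:math/0408173.

\bibitem{jn}
S.~Janson and K.~Nowicki,
``The asymptotic distributions of generalized $U$-statistics with applications to random graphs,''
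\emph{Probab. Theory Related Fields}, vol.~90, 1991.

\bibitem{ew}
G.~K. Eagleson and N.~C. Weber,
``Limit theorems for weakly exchangeable arrays,''
\emph{Math. Proc. Cambridge Philos. Soc.}, vol.~84, 1978.

\bibitem{roddenberry}
T.~M. Roddenberry, F.~Gama, R.~G. Baraniuk, and S.~Segarra,
``On local distributions in graph signal processing,''
arXiv:2202.10649, 2022.

\bibitem{daniusis}
P.~Daniu\v{s}is,
``Graph Dirichlet energy for fitting-free bivariate causal inference,''
arXiv:2610.21892, 2026.

\bibitem{marques}
A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro,
``Stationary graph processes and spectral estimation,''
\emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

\begin{proof}
Let $\tau=(i,j_1,\dots,j_m)$, and expand the differences in $F_\tau$ from left to right, starting at row $i$. Each $\nabla_j$ multiplies by the entry of $A$ joining the current row to $j$, and then either keeps the row or moves to row $j$ with a minus sign. So $F_\tau$ is a sum of $2^m$ terms. The term that always keeps the row is
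\[
A_{ij_1}\cdots A_{ij_m}\,|x_i|^2 .
\]
Every other term is $\pm a\langle x_i,x_k\rangle$, where $k\in\{j_1,\dots,j_m\}$ and $a\in\{0,1\}$ is a product of entries of $A$ indexed by nodes of $\tau$. This proves (a).

The noise is independent of $A$, with $\E|x_i|^2=1$ and $\E\langle x_i,x_k\rangle=0$ for $k\ne i$. Thus (b) follows from \eqref{eq:star}.

For any $i$ and $k$, we have $|\langle x_i,x_k\rangle|\le\frac12(|x_i|^2+|x_k|^2)$. The right side is an average of squares of standard Gaussians $g$, and $\|g^2\|_4=105^{1/4}<4$. Hence $\|F_\tau-c_m\|_4\le4\cdot2^m+1$, which gives (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fourth}}\label{app:fourth}

\begin{proof}
Put $q=4(m+1)$. By \eqref{eq:average},
\[
\E(S_{n,m}-c_m)^4=n^{-q}\sum_{\tau_1,\dots,\tau_4}\E\prod_{r=1}^4(F_{\tau_r}-c_m).
\]
Read $\tau_1,\dots,\tau_4$ as one list of $q$ nodes, and call a position a \emph{repeat} if its node occurs earlier in the list.

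Suppose there is at most one repeat. A single coincidence involves at most two of the four tuples, so some $\tau_r$ consists of distinct nodes that occur in no other tuple. Disjoint node sets carry independent edges and noise. By Proposition~\ref{prop:local}(a) and (b), the factor $F_{\tau_r}-c_m$ is then independent of the product of the other three and has mean zero. The summand vanishes.

At most $q^4n^{q-2}$ lists have two or more repeats. Indeed, such a list is determined by two repeat positions, the earlier positions that they copy, and the other $q-2$ nodes. Each contributes at most $(5\cdot2^m)^4$, by H\"older's inequality and Proposition~\ref{prop:local}(c). Therefore
\[
\E(S_{n,m}-c_m)^4\le\frac{(5\cdot2^mq)^4}{n^2}=\frac{\big(20(m+1)2^m\big)^4}{n^2}.\qedhere
\]
\end{proof}

\end{document}
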